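# On the Exact Worst-case Rate of the Inexact Frank-Wolfe Algorithm over Trace-norm Balls and Spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Frank-Wolfe algorithm with step size $2/(t+1)$, a smooth and strongly convex objective, and gradient errors of order $t^{-\alpha}$. Lafond, Wai and Moulines obtained the rate $\mathcal O(T^{-2\alpha})$ when the solution is interior, and with away steps on polytopes. It is shown here that this rate does not extend to the trace-norm ball, their main application. For matrices whose shorter side is $m\ge2$, the worst-case optimality gap after $T$ rounds is
$$\Theta(T^{-\alpha p_m}),\qquad p_m=\frac{2^{m+1}}{2^{m+1}-1},$$
once the condition number exceeds a constant depending on $m$. The same rate holds on the spectrahedron of order $m+1$. The lower bound comes from a quadratic objective on which each of $m$ directions amplifies the error and passes it to the next. Moreover, polytopes are shown to be the *only* compact convex sets on which the rate $\mathcal O(T^{-2\alpha})$ holds uniformly over objectives.

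## 1 Introduction

The Frank-Wolfe (FW) algorithm [FW56] accesses its constraint set through linear optimization. This is especially attractive on the trace-norm ball, where one pair of singular vectors replaces a full decomposition [Jag13]. In online and stochastic problems [HK12] the gradient is only estimated, so one needs to know how much accuracy a given gradient error costs.

Suppose that the error at round $t$ is $\mathcal O(t^{-\alpha})$ with $\alpha\in(0,1]$. The standard analysis bounds the optimality gap by $\mathcal O(T^{-\alpha})$ [Jag13, FG16]. Under strong convexity, methods that use projections attain $\mathcal O(T^{-2\alpha})$ [SLB11]. Lafond, Wai and Moulines [LWM15, Section 3.1] proved this faster rate in two projection-free cases: FW when the solution is interior, and FW with away steps when the constraint set is a polytope. Their regret bounds rest on that result, and they asked whether the interior assumption is needed. Neither case covers a trace-norm constraint that is active at the solution.

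We determine how far their inexact-gradient analysis extends. **(a)** On trace-norm balls and spectrahedra we find the exact worst-case exponent. It lies strictly between $\alpha$ and $2\alpha$, and its excess over $\alpha$ is roughly halved by each additional row and column. For $\alpha=1/2$, the rate is $T^{-4/7}$ on the $2\times2$ ball and $T^{-8/15}$ on the $3\times3$ ball. **(b)** The interior assumption can be dropped from the uniform $\mathcal O(T^{-2\alpha})$ bound if and only if the constraint set is a polytope. Table 1 gives a summary.

| | Setting | Upper bound | Lower bound |
|---|---|---|---|
| [Jag13, FG16] | any set | $\mathcal O(T^{-\alpha})$ | |
| [LWM15] | interior solution | $\mathcal O(T^{-2\alpha})$ | |
| [LWM15] | polytope, away steps | $\mathcal O(T^{-2\alpha})$ | |
| This work | trace-norm ball, spectrahedron | $\mathcal O(T^{-\alpha p_m})$ | $\Omega(T^{-\alpha p_m})$ |
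| This work | polytope | $\mathcal O(T^{-2\alpha})$ | $\Omega(T^{-2\alpha})$ |
| This work | any non-polytope | | $\omega(T^{-2\alpha})$ |

*Table 1: Worst-case optimality gap on a fixed set, for smooth and strongly convex objectives with gradient errors $\mathcal O(t^{-\alpha})$.*

**Related Works.** With exact gradients, non-adaptive step sizes give fast rates on polytopes under conditions on the optimal face [Bac21, WKP23]. Harks [Har26a, Har26b] proved an $\mathcal O(1/T)$ distance bound on polytopes without such conditions, with instance-dependent constants, and also treated inexact oracles. The polytope upper bound below is a counterpart of these results that is uniform over objectives. Our main addition there is the converse. A similar contrast between polyhedral and non-polyhedral data is known for perturbed subgradient flows [STG18, SG19]. Further results on FW with inexact gradients appear in [Hu26].

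The $\Omega(1/T)$ lower bounds of [Jag13, Lan13] need the dimension to grow with $T$. On strongly convex sets, $\Omega(T^{-2})$ bounds for exact gradients appear in [HDZ+26, GL26]; see [Pok26] for an overview of known rates. On the spectrahedron, modified algorithms converge linearly with exact gradients [Gar26]. We know of no earlier upper or lower bound with the exponent $p_m$ for $m\ge2$.

Our proofs borrow two ideas. Prescribing a quadratic quantity through fast oscillations goes back to Nash [Nas54], and our rounding step is the argument of Bárány and Grinberg [BG81]. Exponents built from $2^{-m}$ also occur in Sturm's error bounds for linear matrix inequalities [Stu00], which we do not use.

**Notation.** $\mathbb E$ is a Euclidean space of dimension $n$ with norm $\|\cdot\|$, which is the Frobenius norm for matrices. The set $\mathcal C\subset\mathbb E$ is compact and convex, with diameter $\rho>0$. The spectrahedron $\mathcal S_d$ consists of the symmetric positive semidefinite $d\times d$ matrices of unit trace. The unit trace-norm ball of $\mathbb R^{m_1\times m_2}$ is $\mathcal B_{m_1,m_2}$. A point of $\mathcal C$ is *exposed* if it is the unique minimizer of some linear function.

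## 2 Problem Setup and Algorithm

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\mathbb E$ with $L$-Lipschitz gradient, where $0<\mu\le L$.

> **Algorithm 1 (Inexact FW).** Choose $\theta_1\in\mathcal C$. For $t=1,2,\dots$:
> 1. Receive a gradient estimate $\hat g_t$.
> 2. Find $a_t\in\arg\min_{a\in\mathcal C}\langle\hat g_t,a\rangle$.
> 3. Set $\theta_{t+1}=\theta_t+\gamma_t(a_t-\theta_t)$ with $\gamma_t=2/(t+1)$.

Fix $\sigma>0$ and $\alpha\in(0,1]$. A *run* is an execution of Algorithm 1 that satisfies the following condition.

**H.** *For all $t\ge1$, $\ \|\hat g_t-\nabla f(\theta_t)\|\le\sigma(t+1)^{-\alpha}$.*

This is assumption H3 of [LWM15] with $K=2$ and with the increasing factor there set to one. We write $h_t=f(\theta_t)-\min_{\mathcal C}f$ and study
$$E_T(\mathcal C)=\sup\{h_{T+1}:\ f\in\mathcal F_{\mu,L},\ \text{all runs on }f\}.$$

**Remark 1 (Scope).** The set $\mathcal C$ and the parameters $\mu,L,\sigma,\alpha$ stay fixed as $T$ grows. As usual in worst-case complexity, the hardest objective may depend on $T$. The errors are arbitrary subject to H. Our lower bounds therefore concern the general inexact model of [LWM15], and make no claim about the particular errors produced by averaging i.i.d. losses.

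## 3 Main Results

This section states the results. Complete proofs are in the appendices.

### 3.1 Trace-norm Balls and Spectrahedra

**Theorem 1.** *Let $\mathcal C=\mathcal S_{m+1}$ with $m\ge1$, or $\mathcal C=\mathcal B_{m_1,m_2}$ with $m=\min\{m_1,m_2\}\ge2$. Put $p_m=2^{m+1}/(2^{m+1}-1)$. There are constants $c,C>0$ depending on $\mathcal C,\mu,L,\sigma,\alpha$, and a constant $\kappa_m$ depending only on $m$, such that:*

*(a) If $L/\mu\ge\kappa_m$, then $E_T(\mathcal C)\ge c\,T^{-\alpha p_m}$ for all large $T$.*

*(b) For every value of $L/\mu$, $\ E_T(\mathcal C)\le C\,T^{-\alpha p_m}$ for all $T\ge1$.*

In part (a) the objective is quadratic, and each of the $T$ linear problems has a unique solution. On the ball the run can start from $\theta_1=0$, as in [LWM15]. Part (b) needs no assumption on the rank of the solution and no strict complementarity.

### 3.2 General Constraint Sets

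**Theorem 2.** *If $\mathcal C$ is a polytope, then $E_T(\mathcal C)=\Theta(T^{-2\alpha})$. Otherwise $T^{2\alpha}E_T(\mathcal C)\to\infty$, even when $L=\mu$.*

So the polytope assumption in [LWM15] is exactly what plain FW needs for a uniform fast rate, and away steps are not needed for the exponent. Our constant for polytopes may, however, be exponential in the dimension.

**Remark 2 (Other step sizes).** The lower bounds in both theorems also hold for $\gamma_t=K/(K+t-1)$ with $K\ge1$, and for $\gamma_t=t^{-b}$ with $\alpha\le b\le1$. See the end of Appendix A.1.

## 4 Sketch of the Proof of Theorem 1

This section is informal. Consider $\mathcal S_{m+1}$ and atoms proportional to $uu^\top$, where $u=(1,\phi_1,\dots,\phi_m)$ and the tilts $\phi_i$ are small. Suppose the gradient has eigenvalue gap $z_i$ in direction $i$. Changing its $(0,i)$ entry by $z_i\phi_i$ then tilts the atom by $\phi_i$.

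An oscillating tilt cancels in the $(0,i)$ entry of the iterate, but it pushes the $(i,i)$ entry at speed $\phi_i^2$. By modulating the oscillation, this entry can be moved slowly over a range $z_i$, which is much larger than the perturbation $z_i\phi_i$. We choose a Hessian that couples the entries $(i,i)$ and $(0,i+1)$. The slow motion then acts as the perturbation for direction $i+1$.

Matching amplitudes and speeds between consecutive directions gives
$$z_i\approx z_{i+1}\phi_{i+1},\qquad \phi_i^2\approx\phi_{i+1}.$$
The last direction moves a distance $r$ if $z_m\approx\phi_m^2\approx r$. Only the first direction has to be driven by a gradient error, of size $\epsilon\approx z_1\phi_1\approx r^{2-2^{-m}}$. The resulting optimality gap is $r^2\approx\epsilon^{p_m}$.

For the upper bound, we write $f$ as the maximum of its tangent planes. Each plane receives a bonus that increases with the multiplicity of the smallest eigenvalue of its slope. The maximizing slope then has a large gap above that eigenvalue, so the chosen atom is almost optimal for it. The multiplicity can increase $m$ times, and the best choice of bonuses reproduces the scales above.

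## Appendix A: Proof of Theorem 1(a)

### A.1 From continuous paths to runs

Call an exposed point of $\mathcal C$ *$\epsilon$-admissible at $\theta$* if it minimizes $\langle g,\cdot\rangle$ over $\mathcal C$ for some $g$ with $\|g-\nabla f(\theta)\|\le\epsilon$.

**Lemma 3.** *Let $f\in\mathcal F_{\mu,L}$ and let $S$ be a set of exposed points with diameter at most $\Delta$. Let $v:(0,\bar w]\to\operatorname{conv}S$ be piecewise continuous, and put $X(w)=w^{-1}\int_0^wv$. Suppose that each $v(w)$ is a convex combination of points of $S$ that are $\epsilon$-admissible at $X(w)$, and that*
$$\epsilon\le\frac\sigma3(T+1)^{-\alpha},\qquad \Delta\le\frac{\sigma}{6(n+2)L}.$$
*Then there is a run in which $a_1,\dots,a_T$ belong to $S$ and are the unique solutions of their linear problems, and $\|\theta_{T+1}-X(\bar w)\|\le n\Delta\gamma_T$.*

*Proof.* Put $w_t=\bar w\,t(t+1)/(T(T+1))$ and $\nu_t=w_t-w_{t-1}=\gamma_tw_t$. The $\nu_t$ are nondecreasing, and Algorithm 1 gives $w_t\theta_{t+1}=\sum_{s\le t}\nu_sa_s$.

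Let $S_t$ consist of the points of $S$ that are $\epsilon$-admissible at $X(w)$ for some $w\in(w_{t-1},w_t]$. In finite dimension, the average of a function with values in a convex set lies in that set. So the average of $v$ over this interval is the mean of a finitely supported distribution $\pi_t$ on $S_t$.

We round these distributions in stages $t=1,\dots,T$. At stage $t$, suppose that more than $n$ of $\pi_1,\dots,\pi_t$ are not point masses. Choose two support points $b_s,b_s'$ in each of them. The vectors $\nu_s(b_s-b_s')$ are linearly dependent. We can therefore move mass within these pairs, keeping $\sum_{s\le t}\nu_s\operatorname{mean}(\pi_s)$ fixed, until some support shrinks. Repeat until at most $n$ of $\pi_1,\dots,\pi_t$ are not point masses.

At the end of stage $t$ this sum still equals $w_tX(w_t)$, and point masses never change afterwards. After stage $T$, take any $a_s$ in the support of $\pi_s$. For each $t$, at most $n$ of $a_1,\dots,a_t$ differ from the corresponding means at the end of stage $t$. Hence
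$$\|\theta_{t+1}-X(w_t)\|\le n\Delta\nu_t/w_t=n\Delta\gamma_t .$$

Take $\theta_1\in S$. For $w\in(w_{t-1},w_t]$, both $\|X(w)-X(w_t)\|$ and $\|\theta_t-\theta_{t+1}\|$ are at most $\Delta\gamma_t$. Thus $a_t$ minimizes a linear function whose slope is within
$$\epsilon+(n+2)L\Delta\gamma_t\le\tfrac23\sigma(t+1)^{-\alpha}$$
of $\nabla f(\theta_t)$. Add to this slope a small multiple of a vector exposing $a_t$. The result $\hat g_t$ satisfies H and has $a_t$ as its unique minimizer. After round $T$, use exact gradients. ∎

For the step sizes of Remark 2, define $w_T=\bar w$ and $w_{t-1}=(1-\gamma_t)w_t$. Then $w_0=0$, and $\nu_t$ is nondecreasing because $1/\gamma_{t+1}\le1+1/\gamma_t$. Since $\gamma_t=\mathcal O(t^{-\alpha})$, the same proof works with a smaller constant bound on $\Delta$. The applications below use nothing else about the step sizes.

### A.2 The cascade

For the rest of Appendix A, $r>0$ is small. Constants in $\mathcal O(\cdot)$ depend only on the matrix size, and all estimates are uniform in the variable $s$. For $0\le i\le m$ define
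$$r_i=r^{2^{i-m}},\qquad \zeta_i=r^2/r_i .$$
Then $r_{i-1}^2=r_i$ and $\zeta_{i-1}=\zeta_ir_{i-1}$. Moreover,
$$r^2\le\zeta_0=r^{2/p_m}\le\zeta_1\le\dots\le\zeta_{m-1}=r^{3/2}\le\zeta_m=r .$$

**Lemma 4.** *There are numbers $d_i=\Theta(r_i)$, with $d_m=r$, and Lipschitz functions $\phi_i,\beta_i,z_i$ on $[0,\infty)$, for $1\le i\le m$, with the following properties. Write $\Phi_i(s)=\int_0^s\phi_i$.*

*(i) $\phi_i=\mathcal O(r_{i-1})$, $\ \Phi_i=\mathcal O(\zeta_{i-1})$ and $\ 0\le z_i=\mathcal O(\zeta_i)$.*

*(ii) $\beta_m=0$ and $z_m(s)=r(1+2\min\{s,1\})$. For $2\le i\le m$,*
$$\beta_{i-1}=\Phi_i+2z_i\phi_i,\qquad z_{i-1}=\Phi_i+4z_i\phi_i .$$

*(iii) $\int_0^s\phi_i^2=d_is+\beta_i(s)+\mathcal O(r^2)$.*

*(iv) $\int_0^s\phi_iQ=\mathcal O(r^2)$ for every monomial $Q$ in $\phi_{i+1},\dots,\phi_m$ of degree between $1$ and $8$.*

*Proof.* We use downward induction on $i$. Suppose that $\phi_{i+1},\dots,\phi_m$ and $\beta_i,z_i$ have been built, and that for a constant $K_i\ge1$,
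$$\beta_i(0)=0,\qquad \beta_i\text{ and }z_i\text{ are }K_ir_i\text{-Lipschitz},\qquad 0\le z_i\le K_i\zeta_i. \tag{1}$$
This holds for $i=m$ with $K_m=3$. Put $d_m=r$, and $d_i=3K_ir_i$ if $i<m$. In both cases $\beta_i$ is $(d_i/3)$-Lipschitz.

*Definition of $\phi_i$.* Fix an integer $N$ larger than the number of monomials of degree at most $8$ in $m$ variables. Divide $[0,\infty)$ into blocks of length $\tau=64\sqrt NK_i\zeta_i$. On a block $I=[s_0,s_0+\tau]$ we take
$$\phi_i(s)=\sum_{l=1}^Nc_l\sin\frac{\pi l(s-s_0)}\tau ,$$
scaled so that
$$\int_I\phi_i^2=d_i\tau+\beta_i(s_0+\tau)-\beta_i(s_0)\in\big[\tfrac23d_i\tau,\ \tfrac43d_i\tau\big]. \tag{2}$$
On the first block we use only $l=1$, with $c_1>0$. On each later block we require $\int_I\phi_iQ=0$ for all monomials $Q$ in $\phi_{i+1},\dots,\phi_m$ of degree at most $8$, including $Q=1$. These are fewer than $N$ homogeneous linear equations, so a nonzero solution exists and can be scaled.

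The function $\phi_i$ vanishes at the ends of each block. Since $\int_I\phi_i^2=\frac\tau2\sum_lc_l^2$, we have
$$|\phi_i|\le2\sqrt{Nd_i},\qquad \operatorname{Lip}(\phi_i)=\mathcal O(r_{i-1}/\zeta_i). \tag{3}$$

*Integral estimates.* Only the first block and the current block contribute to $\Phi_i(s)$ and to the integral in (iv). Therefore $\Phi_i=\mathcal O(\tau r_{i-1})=\mathcal O(\zeta_{i-1})$. Each monomial in (iv) is $\mathcal O(r_i)$, so that integral is $\mathcal O(\tau r_{i-1}r_i)=\mathcal O(r^2)$. By (2), property (iii) holds without error at the ends of blocks. Within a block, each of its terms varies by $\mathcal O(\tau d_i)=\mathcal O(r^2)$.

*Induction step.* If $i\ge2$, define $\beta_{i-1}$ and $z_{i-1}$ by (ii). Both vanish at $0$. By (1) and (3), both are $\mathcal O(\zeta_{i-1})$ and have Lipschitz constant $\mathcal O(r_{i-1})$.

It remains to show that $z_{i-1}\ge0$. On the first block this follows from $\phi_i\ge0$. On that block (2) also gives $c_1\ge\sqrt{4d_i/3}$, so $\Phi_i(\tau)\ge\frac2\pi\tau\sqrt{4d_i/3}$. On a later block $I$, the function $\phi_i$ has mean zero, so
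$$|\Phi_i(s)-\Phi_i(\tau)|\le\tfrac12\int_I|\phi_i|\le\tfrac12\tau\sqrt{4d_i/3}.$$
Since $(\frac2\pi-\frac12)\sqrt{4/3}>\frac18$, for $s\ge\tau$ we obtain
$$\Phi_i(s)\ge\tau\sqrt{d_i}/8=8K_i\zeta_i\sqrt{Nd_i}\ge4z_i|\phi_i| .$$
This proves (1) for $i-1$. ∎

### A.3 The objective and the path

Both constraint sets use the scheme of this subsection. Its ingredients are specified in A.4 and A.5. Matrix indices start at $0$.

We choose affine forms $A_1,\dots,A_m,B_1,\dots,B_m$ and a list $P$ of further affine forms. As $r\to0$, they converge together to a fixed affine coordinate system of $\mathbb E$. With $B_0=0$, set
$$f=\frac12\sum_{i=1}^m\Big(B_i^2+(A_i-B_{i-1})^2\Big)+\frac12\|P\|^2. \tag{4}$$
The Hessian converges to a positive definite one. So for small $r$ we have $f\in\mathcal F_{\mu_m,L_m}$, with constants $0<\mu_m\le1\le L_m$. Put $\kappa_m=L_m/\mu_m$. Multiplying $f$, $\hat g_t$ and $\sigma$ by a common factor leaves the iterates unchanged. We may thus assume $\mu=\mu_m$ and $L\ge L_m$.

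We also choose a nonnegative diagonal matrix $D=e_0e_0^\top+o(1)$ and, for $s\in[0,1]$, rank-one matrices $V(s)=e_0e_0^\top+o(1)$ with trace norm $\omega(s)$. Define
$$M(s)=D+\int_0^sV,\qquad W(s)=\operatorname{tr}D+\int_0^s\omega,\qquad Y(s)=\frac{M(s)}{W(s)}.$$
Note that $W(s)=1+s+o(1)$. In Lemma 3 we take $\bar w=W(1)$ and
$$v(w)=Y(0)\ \text{ for }w\le W(0),\qquad v(W(s))=V(s)/\omega(s)\ \text{ for }0<s\le1 .$$
Then $X(w)=Y(0)$ on the first piece, and $X(W(s))=Y(s)$ on the second.

For each constraint set we shall verify that
$$\begin{aligned}
WA_i(Y)&=\Phi_i+\mathcal O(r^2)\quad(i\le m), & WP(Y)&=\mathcal O(r^2),\\
WB_i(Y)&=\beta_i+\mathcal O(r^2)\quad(i<m), & \tilde z_m:=WB_m(Y)&=z_m+\mathcal O(r^{3/2}).
\end{aligned} \tag{5}$$
With $\tilde z_i=z_i$ for $i<m$, these relations imply
$$W\,\nabla f(Y)=\sum_{i=1}^m\tilde z_i\big(\nabla B_i-2\phi_i\nabla A_i\big)+\mathcal O(\zeta_0). \tag{6}$$
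To see this, differentiate (4) and use Lemma 4(ii). Up to $\mathcal O(r^2)$, the coefficients in $W\nabla f(Y)$ are as follows.

- For $i<m$, the coefficient of $\nabla B_i$ is $2\beta_i-\Phi_{i+1}=z_i$. For $i=m$ it is $\tilde z_m$.
- For $i\ge2$, the coefficient of $\nabla A_i$ is $\Phi_i-\beta_{i-1}=-2z_i\phi_i$.
- The coefficient of $\nabla A_1$ is $\Phi_1$. Both $\Phi_1$ and $z_1\phi_1$ are $\mathcal O(\zeta_0)$.

Since $(\tilde z_m-z_m)\phi_m=\mathcal O(r^2)$, equation (6) follows.

### A.4 The spectrahedron

Take $u=(1,\phi_1,\dots,\phi_m)$, $V=uu^\top$ and $D=\operatorname{diag}(1,d_1,\dots,d_{m-1},0)$. On symmetric matrices define
$$A_i(\theta)=\theta_{0i},\qquad B_i(\theta)=\theta_{ii}-d_i\theta_{00}\ \ (i<m),\qquad B_m(\theta)=\theta_{mm}+r\theta_{00}.$$
Let $P$ list $1-\operatorname{tr}\theta$ and the entries $\theta_{il}$ with $1\le i<l\le m$.

We have $\operatorname{tr}Y=1$, $M_{00}=1+s$ and $M_{0i}=\Phi_i$. By Lemma 4(iii) and (iv), up to $\mathcal O(r^2)$,
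$$M_{ii}=d_i(1+s)+\beta_i\ \ (1\le i<m),\qquad M_{mm}=rs,\qquad M_{il}=0\ \ (1\le i<l).$$
This gives (5). Next,
$$\nabla B_i-2\phi_i\nabla A_i=(e_i-\phi_ie_0)(e_i-\phi_ie_0)^\top+\mathcal O(r_i), \tag{7}$$
and $\tilde z_ir_i=\mathcal O(r^2)$. So (6) becomes $W\nabla f(Y)=Z+\mathcal O(\zeta_0)$, where
$$Z=\sum_{i=1}^m\tilde z_i(e_i-\phi_ie_0)(e_i-\phi_ie_0)^\top .$$
Here $Z\succeq0$ and $Zu=0$. Hence $V/\omega$ minimizes $\langle Z,\cdot\rangle$ over $\mathcal S_{m+1}$, and it is $\mathcal O(\zeta_0)$-admissible at $Y$.

For the first piece, $Y(0)$ is the average of the atoms $bb^\top/\operatorname{tr}D$ over all sign choices in $b=(1,\pm\sqrt{d_1},\dots,\pm\sqrt{d_{m-1}},0)$. All forms vanish at $Y(0)$ except $B_m=r/\operatorname{tr}D$. Thus $\nabla f(Y(0))=(r/\operatorname{tr}D)\,e_me_m^\top+\mathcal O(r^2)$, and these atoms are $\mathcal O(r^2)$-admissible at $Y(0)$.

### A.5 The trace-norm ball

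It suffices to treat $m\times m$ matrices. For a rectangular ball, append the remaining entries to $P$ and pad all matrices below with zeros. This preserves operator norms and the constants $\mu_m,L_m$.

Put $j=m-1$. The directions $1,\dots,j$ act as in A.4. The last function $\phi_m$ now rotates the left singular vector away from the right one. Recall that $\phi_j=\mathcal O(r^{1/4})$ and $\phi_m=\mathcal O(r^{1/2})$. Define
$$\chi=\Big(\frac{1+(\phi_j+\phi_m)^2}{1+(\phi_j-\phi_m)^2}\Big)^{1/4}=1+\mathcal O(r^{1/2}),$$
$$x=(1,\ \chi\phi_1,\dots,\chi\phi_{j-1},\ \phi_j+\phi_m),\qquad y=(1,\ \phi_1/\chi,\dots,\phi_{j-1}/\chi,\ \phi_j-\phi_m).$$
Then $x=\chi^2Ry$, where $R$ rotates the $(e_0,e_j)$ plane through the angle
$$\psi=\arctan(\phi_j+\phi_m)-\arctan(\phi_j-\phi_m)=2\phi_m+\mathcal O(r).$$
With $J=e_je_0^\top-e_0e_j^\top$, we have $R=I+2\phi_mJ+\mathcal O(r)$.

Take $V=xy^\top$ and $D=\operatorname{diag}(1,\tilde d_1,\dots,\tilde d_j)$, where $\tilde d_i=d_i$ for $i<j$ and $\tilde d_j=d_j-r>0$. For $1\le i\le j$ define
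$$A_i(\theta)=\tfrac12(\theta_{i0}+\theta_{0i}),\qquad B_i(\theta)=\theta_{ii}-\tilde d_i\theta_{00}.$$
The last two forms are
$$A_m(\theta)=\tfrac12(\theta_{j0}-\theta_{0j}),\qquad B_m(\theta)=\tfrac12(1-\operatorname{tr}\theta)+r\theta_{00}.$$
Let $P$ list $\theta_{i0}-\theta_{0i}$ for $1\le i<j$, and $\theta_{il}$ for distinct $i,l\ge1$.

*Verification of (5).* We integrate the entries of $V$.

- We have $V_{00}=1$, $V_{j0}=\phi_j+\phi_m$ and $V_{0j}=\phi_j-\phi_m$. This gives $M_{00}=1+s$ and the claims for $A_j$ and $A_m$.
- We have $V_{ii}=\phi_i^2$ for $1\le i<j$, and $V_{jj}=\phi_j^2-\phi_m^2$. By Lemma 4(iii), $M_{ii}=\tilde d_i(1+s)+\beta_i+\mathcal O(r^2)$ for $1\le i\le j$.
- For distinct $i,l$ in $\{1,\dots,j-1\}$, we have $V_{il}=\phi_i\phi_l$, so $M_{il}=\mathcal O(r^2)$ by Lemma 4(iv).
- For $1\le i<j$, each of $V_{i0},V_{0i},V_{ij},V_{ji}$ equals $\phi_iF(\phi_j,\phi_m)$ for a fixed smooth function $F$. Here $F(0,0)=1$ for the first two entries and $F(0,0)=0$ for the last two. The Taylor polynomial of $F$ of degree $8$ has error $\mathcal O(r^2)$. By Lemma 4(iv), $M_{i0}$ and $M_{0i}$ equal $\Phi_i+\mathcal O(r^2)$, while $M_{ij}$ and $M_{ji}$ are $\mathcal O(r^2)$.

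Finally,
$$\omega-\operatorname{tr}V=\|x\|\|y\|-\langle x,y\rangle=\chi^2(1+y_j^2)(1-\cos\psi)=2\phi_m^2+\mathcal O(r^{3/2}).$$
Hence $WB_m(Y)=\frac12(W-\operatorname{tr}M)+rM_{00}=r(1+2s)+\mathcal O(r^{3/2})$. This completes (5).

*Admissibility.* Let
$$Z=\sum_{i=1}^jz_i(e_i-y_ie_0)(e_i-y_ie_0)^\top,\qquad G=R\big(Z-\tfrac12\tilde z_mI\big).$$
For $i\le j$, relation (7) still holds, $z_i=\mathcal O(r^{3/2})$ and $y_i-\phi_i=\mathcal O(r^{1/2})$. Also $\nabla A_m=J/2$ and $\nabla B_m=-I/2+\mathcal O(r)$. Therefore (6) gives
$$W\nabla f(Y)=Z-\tfrac12\tilde z_m(I+2\phi_mJ)+\mathcal O(\zeta_0)=G+\mathcal O(\zeta_0).$$
The last step uses $(R-I)Z=\mathcal O(r^2)$ and $\tilde z_m=\mathcal O(r)$.

For small $r$ we have $0\preceq Z\preceq\tilde z_mI$, so the operator norm of $G$ is at most $\tilde z_m/2$. Since $Zy=0$,
$$\langle G,xy^\top\rangle=-\tfrac12\tilde z_m\,x^\top Ry=-\tfrac12\tilde z_m\|x\|\|y\| .$$
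Thus $V/\omega$ minimizes $\langle G,\cdot\rangle$ over the ball, and it is $\mathcal O(\zeta_0)$-admissible at $Y$.

For the first piece, $Y(0)$ is the average of the atoms $bb^\top/\operatorname{tr}D$ with $b=(1,\pm\tilde d_1^{1/2},\dots,\pm\tilde d_j^{1/2})$. Again all forms vanish at $Y(0)$ except $B_m=r/\operatorname{tr}D$. So $\nabla f(Y(0))$ is a negative multiple of $I$ up to $\mathcal O(r^2)$, and these atoms are $\mathcal O(r^2)$-admissible.

### A.6 Conclusion

For both sets, the path is made of exposed points that are $C_0\zeta_0$-admissible, for a constant $C_0$. These points lie within $o(1)$ of $e_0e_0^\top$. Given a large $T$, choose $r$ so that $C_0\zeta_0=\frac\sigma3(T+1)^{-\alpha}$. Then $r^2=\Theta(T^{-\alpha p_m})$ and $\gamma_T=\mathcal O(\zeta_0)=o(r)$.

Lemma 3 gives a run with $\theta_{T+1}=Y(1)+o(r)$. By (5), $B_m(\theta_{T+1})=(\frac32+o(1))r$. On the other hand, $\min_{\mathcal C}f\le f(Y(0))\le r^2/2$. Consequently, for large $T$,
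$$h_{T+1}\ge\big(\tfrac98-\tfrac12-o(1)\big)r^2\ge r^2/2 .$$

On the ball we may replace $\theta_1$ by $0$. Indeed, for large $T$ the atom $a_1$ comes from the first piece, so it minimizes $\langle-I,\cdot\rangle$. Since $\nabla f(0)=-I/4+\mathcal O(r)$, an error allowed by H makes $a_1$ the unique minimizer. As $\gamma_1=1$, the rest of the run is unchanged. ∎

## Appendix B: Proof of Theorem 1(b)

### B.1 A potential function

Let $\mathbb E=\Sigma_0\supseteq\Sigma_1\supseteq\dots\supseteq\Sigma_m$ be nonempty closed sets. The *level* of $g\in\mathbb E$ is $k(g)=\max\{k:g\in\Sigma_k\}$. Given $1=q_0\ge q_1\ge\dots\ge q_m>0$ and $\Lambda\ge5\sqrt{L/\mu}$, put
$$\varepsilon_t=(t(t+1))^{-\alpha/2},\qquad \eta_{k,t}=(\sigma+2L\rho)\,\Lambda^k\varepsilon_t^{q_k}.$$
Write $\operatorname{gap}(g,a)=\langle g,a\rangle-\min_{\mathcal C}\langle g,\cdot\rangle$.

**Lemma 5.** *For any $\mathcal C$, any $f\in\mathcal F_{\mu,L}$ and any run, there are vectors $g_t$, with levels $k_t$, such that*
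$$\|g_t-\hat g_t\|\le(1+2\sqrt L)\,\eta_{k_t,t},\qquad \operatorname{dist}(g_t,\Sigma_{k_t+1})\ge\sqrt\mu\,\eta_{k_t+1,t}\ \text{ if }k_t<m, \tag{8}$$
*and, for all $T\ge1$,*
$$h_{T+1}\le2\eta_{m,T}^2+\frac2{T(T+1)}\sum_{t=1}^Tt\operatorname{gap}(g_t,a_t). \tag{9}$$

*Proof.* Assume $\min_{\mathcal C}f=0$. Let $\ell_g(\theta)=\langle g,\theta\rangle+\min_{y\in\mathbb E}\{f(y)-\langle g,y\rangle\}$ be the tangent plane of $f$ with slope $g$. Smoothness and strong convexity of $f-\langle g,\cdot\rangle$ give
$$\frac{\|g-\nabla f(\theta)\|^2}{2L}\le f(\theta)-\ell_g(\theta)\le\frac{\|g-\nabla f(\theta)\|^2}{2\mu}. \tag{10}$$
Put $b_{k,t}=\sum_{l=1}^k\eta_{l,t}^2$. Since $\eta_{k+1,t}\ge\Lambda\eta_{k,t}$, we have $b_{k,t}\le2\eta_{k,t}^2$. Define
$$U_t(\theta)=\max_{g\in\mathbb E}\big\{\ell_g(\theta)+b_{k(g),t}\big\}-b_{m,t}.$$
The maximum is attained, because the expression is upper semicontinuous in $g$ and tends to $-\infty$ as $\|g\|\to\infty$. Let $g_t$ be a maximizer at $\theta=\theta_{t+1}$, and write $k=k_t$.

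*Proof of (8).* Comparing $g_t$ with the candidate $\nabla f(\theta)$ gives $f(\theta)-\ell_{g_t}(\theta)\le b_{k,t}$. By (10), $\|g_t-\nabla f(\theta)\|\le2\sqrt L\,\eta_{k,t}$. Moreover,
$$\|\hat g_t-\nabla f(\theta)\|\le\sigma(t+1)^{-\alpha}+L\rho\gamma_t\le\eta_{0,t}.$$
This proves the first inequality.

For $g'\in\Sigma_{k+1}$, maximality gives $\ell_{g'}(\theta)+b_{k+1,t}\le f(\theta)+b_{k,t}$. By (10), $\|g'-\nabla f(\theta)\|\ge\sqrt{2\mu}\,\eta_{k+1,t}$. Since $2\sqrt L\,\eta_{k,t}\le\frac25\sqrt\mu\,\eta_{k+1,t}$ and $\sqrt2-\frac25>1$, the second inequality follows.

*Proof of (9).* The function $\ell_{g_t}$ is affine, and it is nonpositive at the minimizer of $f$ over $\mathcal C$. Hence
$$\ell_{g_t}(\theta_{t+1})\le(1-\gamma_t)\ell_{g_t}(\theta_t)+\gamma_t\operatorname{gap}(g_t,a_t).$$
For $t\ge2$ we have $\eta_{l,t}^2/\eta_{l,t-1}^2=(1-\gamma_t)^{\alpha q_l}\ge1-\gamma_t$. Thus $b_{m,t}-b_{k,t}\ge(1-\gamma_t)(b_{m,t-1}-b_{k,t-1})$, and
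$$U_t(\theta_{t+1})\le(1-\gamma_t)U_{t-1}(\theta_t)+\gamma_t\operatorname{gap}(g_t,a_t).$$
For $t=1$ this holds with the first term omitted. Multiply by $t(t+1)$, sum over $t$, and use $f\le U_T+b_{m,T}$. ∎

### B.2 Application to the two matrix sets

We use a standard eigenvector perturbation estimate. Let $G$ and $\hat G$ be symmetric, and let $u$ be a unit eigenvector for the smallest eigenvalue of $\hat G$. Suppose that every eigenvalue of $G$ other than $\lambda_{\min}(G)$ exceeds it by at least $\delta>0$. Then
$$u^\top Gu-\lambda_{\min}(G)\le2\|G-\hat G\|^2/\delta. \tag{11}$$
To prove it, let $u'$ be a unit vector closest to $u$ in the bottom eigenspace of $G$, and let $\vartheta$ be their angle. Then
$$\delta\sin^2\vartheta\le u^\top Gu-\lambda_{\min}(G)\le\langle G-\hat G,\,uu^\top-u'u'^\top\rangle\le\sqrt2\,\|G-\hat G\|\sin\vartheta ,$$
which implies (11).

We now choose the sets $\Sigma_k$ so that the following holds whenever $a$ minimizes $\langle\hat g,\cdot\rangle$ over $\mathcal C$. If $g$ has level $m$, then $\operatorname{gap}(g,a)=0$. If $g$ has level $k<m$, then
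$$\operatorname{gap}(g,a)\le\frac{4\sqrt m\,\|g-\hat g\|^2}{\operatorname{dist}(g,\Sigma_{k+1})}. \tag{12}$$
Every minimizer is a convex combination of extreme minimizers, so we may assume that $a$ is extreme.

*Spectrahedron.* Order the eigenvalues as $\lambda_1\le\dots\le\lambda_{m+1}$, and let $\Sigma_k=\{g:\lambda_1=\lambda_{k+1}\}$. At level $m$, the matrix $g$ is a multiple of $I$ and the gap is zero. At level $k<m$, apply (11) with $\delta=\lambda_{k+2}-\lambda_1$. Lowering $\lambda_{k+2}$ to $\lambda_1$ shows that $\operatorname{dist}(g,\Sigma_{k+1})\le\delta$. This gives (12).

*Trace-norm ball.* Order the singular values as $s_1\ge\dots\ge s_m$, put $s_{m+1}=0$, and let $\Sigma_k=\{g:s_1=s_{k+1}\}$. At level $m$ we have $g=0$. At level $k<m$, write $a=xy^\top$ with unit vectors $x,y$. Apply (11) with
$$G=\begin{pmatrix}0&g\\g^\top&0\end{pmatrix},\qquad \hat G=\begin{pmatrix}0&\hat g\\\hat g^\top&0\end{pmatrix},\qquad u=\frac1{\sqrt2}\binom xy,\qquad \delta=s_1-s_{k+2}.$$
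This yields $\operatorname{gap}(g,a)\le4\|g-\hat g\|^2/\delta$. Lowering the top $k+1$ singular values to $s_{k+2}$ shows that $\operatorname{dist}(g,\Sigma_{k+1})\le\sqrt m\,\delta$. This gives (12).

Finally, apply Lemma 5 with $\Lambda=5\sqrt{L/\mu}$ and
$$q_k=\frac{2-2^{k-m}}{2-2^{-m}}.$$
These exponents satisfy $2q_k-q_{k+1}=2q_m=p_m$. By (8) and (12), $\operatorname{gap}(g_t,a_t)=\mathcal O(\varepsilon_t^{p_m})$ at every level. Also $\eta_{m,T}^2=\mathcal O(\varepsilon_T^{p_m})$. Since $\alpha p_m\le4/3<2$, inequality (9) gives $h_{T+1}=\mathcal O(T^{-\alpha p_m})$. The constant does not depend on $f$ or on the run. ∎

## Appendix C: Proof of Theorem 2

### C.1 Polytopes

*Upper bound.* Let $\mathcal D$ be the finite set of normalized differences of distinct vertices, and let $m=\dim\mathcal C$. Let $\Sigma_k$ consist of the vectors orthogonal to some $k$ linearly independent members of $\mathcal D$. Let $c_0$ be the smallest nonzero distance from a member of $\mathcal D$ to the span of a subset of $\mathcal D$.

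Suppose $g$ has level $k$, and let $H$ be the span of the members of $\mathcal D$ orthogonal to $g$. Take $d\in\mathcal D$ with $\langle g,d\rangle\ne0$, so that $k<m$. Let $d'$ be the component of $d$ orthogonal to $H$. Then $g-\langle g,d\rangle d'/\|d'\|^2\in\Sigma_{k+1}$, and hence
$$|\langle g,d\rangle|\ge c_0\operatorname{dist}(g,\Sigma_{k+1}).$$

Apply Lemma 5 with all $q_k=1$, and with $\Lambda$ large enough that $c_0\sqrt\mu\,\Lambda>1+2\sqrt L$. By (8), every nonzero $\langle g_t,d\rangle$ with $d\in\mathcal D$ has the same sign as $\langle\hat g_t,d\rangle$. So each vertex that is optimal for $\hat g_t$ is optimal for $g_t$, and $\operatorname{gap}(g_t,a_t)=0$. Now (9) gives $E_T=\mathcal O(T^{-2\alpha})$.

*Lower bound.* Let $x$ be the midpoint of a segment in $\mathcal C$ with unit direction $d$, and put $z=\sigma(T+1)^{-\alpha}/\mu$. Up to round $T$, the estimates $\hat g_t=\mu(\theta_t-x)$ satisfy H for both functions $f_\pm(\theta)=\frac\mu2\|\theta-x\mp zd\|^2$. For large $T$, both have minimum zero on $\mathcal C$. One of them is at least $\mu z^2/2$ at $\theta_{T+1}$.

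### C.2 Sets that are not polytopes

Write $\mathcal N(x)=\{\nu:\langle\nu,y-x\rangle\le0\text{ for all }y\in\mathcal C\}$ for the normal cone at $x$. We find a vector that is close to the normal cones of several exposed points but far from their intersection.

**Step 1: a sequence of exposed points.** Exposed points are dense among extreme points, by Straszewicz's theorem [Roc70, Theorem 18.6]. So $\mathcal C$ has infinitely many of them. Among infinite sets of exposed points, choose one whose affine hull $\mathcal A$ has the smallest dimension. Every infinite subset of it also has affine hull $\mathcal A$. Extract a convergent sequence $v_1,v_2,\dots$ of distinct points.

Let $\mathcal K$ be the cone of those $\nu\in\mathcal N(v_1)$ for which $\langle\nu,\cdot\rangle$ is constant on $\mathcal A$. Whenever $\{v_k\}_{k\in I}$ has affine hull $\mathcal A$, we have $\mathcal K=\bigcap_{k\in I}\mathcal N(v_k)$.

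Choose $\nu_k$ such that $v_k$ is the unique maximizer of $\langle\nu_k,\cdot\rangle$ over $\mathcal C$. This function is not constant on $\mathcal A$, so $\nu_k\notin\operatorname{span}\mathcal K=\mathcal K-\mathcal K$. After rescaling,
$$\nu_k=\xi_k^+-\xi_k^-+u_k,\qquad \xi_k^\pm\in\mathcal K,\quad u_k\perp\mathcal K,\quad\|u_k\|=1 .$$
Pass to a subsequence along which $u_k\to u$.

**Step 2: the vector.** Fix a small $\delta>0$. Choose a finite set $I$ of large indices such that $S=\{v_k\}_{k\in I}$ has affine hull $\mathcal A$ and diameter at most $\delta$, and $\|u_k-u\|\le\delta$ for $k\in I$. Let $x$ be the barycenter of $S$, so that $\mathcal N(x)=\mathcal K$. Put $\xi=\sum_{k\in I}\xi_k^+$ and $\nu=\xi+u$.

For $k\in I$ we have $\xi+u_k\in\nu_k+\mathcal K\subseteq\mathcal N(v_k)$. Hence $\operatorname{dist}(\nu,\mathcal N(v_k))\le\delta$. On the other hand, $\operatorname{dist}(\nu,\mathcal N(x))\ge\|u\|=1$. By Moreau's decomposition, the projection of $\nu$ on the tangent cone at $x$ has norm at least $1$. So there is a unit vector $d$, pointing from $x$ to another point of $\mathcal C$, with $\langle\nu,d\rangle\ge1/2$.

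**Step 3: the run.** Put $z=\sigma(T+1)^{-\alpha}/(3\delta)$ and
$$f(\theta)=\frac\mu2\|\theta-x\|^2-z\langle\nu,\theta-x\rangle .$$
For large $T$ the point $x+zd/(2\mu)$ lies in $\mathcal C$, so $\min_{\mathcal C}f\le-z^2/(8\mu)$.

Every point of $S$ is $z\delta$-admissible at $x$. Lemma 3, applied to the constant path $v\equiv x$, gives a run with $\theta_{T+1}\in\mathcal A$ and $\|\theta_{T+1}-x\|\le n\delta\gamma_T$. Since $\langle\xi,\cdot\rangle$ is constant on $\mathcal A$, for small $\delta$ we get
$$f(\theta_{T+1})\ge-zn\delta\gamma_T\ge-\frac{6n\delta^2}\sigma z^2\ge-\frac{z^2}{16\mu}.$$
Therefore $h_{T+1}\ge z^2/(16\mu)$, and
$$\liminf_{T\to\infty}T^{2\alpha}E_T(\mathcal C)\ge\frac{\sigma^2}{144\,\mu\delta^2}.$$
Letting $\delta\to0$ completes the proof. ∎
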